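# A Quadratic Correction to the PAC-Bayesian Volume Bound for Linear Classifiers in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the volume bounds of Herbrich and Graepel can be improved for consistent linear classifiers in a fixed dimension $n\ge3$ under the uniform prior. Suppose that $m$ training examples leave a consistent set of volume $m^{-\alpha}$, and let $\varphi\ln(m)/m$ be the best distribution-free error bound as $m\to\infty$. The PAC-Bayesian complexity term corresponds to $\varphi=\alpha$. We prove that $\varphi+\varphi^2/(n-1)\le\alpha$ for every $\alpha$. We then determine the correction: $\alpha-\varphi=(2+o(1))\alpha^2/n$ when $\alpha\to\infty$ and $\alpha/n\to0$, the limit in $m$ being taken first. For $\alpha\le n/(n-2)$ we obtain exactly $\varphi=(1-2/n)\alpha$. These results hold for the Gibbs classifier and, without the Bayes–Gibbs factor of two, for the centre of a point-symmetric consistent set. Analogous results hold for the normalised margin. The proof rests on a new packing bound for Macbeath regions of polytopes with few facets.

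## 1 Introduction

McAllester [14] bounded the error of a classifier drawn at random from a consistent set of prior mass $v$ by essentially $\ln(1/v)/m$. Herbrich and Graepel [9] transferred this to a single linear classifier, viewed as the centre of a point-symmetric subset of version space. They paid a factor of two for the transfer and obtained a margin bound by taking the subset to be a ball. They concluded that generalisation is governed by the volume ratio.

Later PAC-Bayesian margin bounds used Gaussian distributions [12]. In the dimension-dependent version of Jin and Wang [10], a small margin $\Gamma$ costs about $n\ln(1/\Gamma)$, which is again a log-volume. Dimension-free margin bounds are now known up to constant factors [8, 13], and so are bounds for halfspaces that use no margin [11]. These results do not say whether the log-volume is the correct charge when the dimension is finite and the volume is polynomially small in $m$.

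In this paper we show that it is an overcharge, by an amount that depends on the sample size. In the regime $\ln m\ll\ln(1/v)\ll n\ln m$, with the limit in $m$ taken first, the optimal complexity term is

$$\ln\frac1v-(2+o(1))\,\frac{\ln^2(1/v)}{n\ln m}.$$

The reason is that version space is a convex polytope with at most $m$ facets. Convexity limits how much of it can be filled by small symmetric regions, and a shortage of facets limits this further. The first effect is classical [1, 7]. For a fixed polytope the asymptotics are also known [16]. The trade-off with the number of facets is, to our knowledge, new.

Section 2 sets up the problem, and Section 3 proves the packing bound. Section 4 derives the generalisation bounds, and Section 5 gives the matching examples.

We put $d=n-1$ and $L=\ln m$. The symbols $|\cdot|$ and $\mathsf H$ denote volume (or cardinality) and Shannon entropy. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $n$ and other fixed parameters, but never on $m$ or on the data distribution.

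## 2 The PAC-Bayesian Volume Bound

Let $z=((x_i,y_i))_{i\le m}$ be an iid sample of nonzero vectors in $\mathbb R^n$, labelled by a homogeneous linear classifier. Put $u_i=y_ix_i/\|x_i\|$. A unit vector $w$ has risk $R[w]$ and normalised margin $\Gamma_z(w)=\min_i\langle w,u_i\rangle$. Let $V(z)$ be the version space and $\mathsf P_W$ the uniform measure on the sphere. The largest subset of $V(z)$ that is point-symmetric about $w$ is

$$Q(w)=\{w'\in V(z):\ 2\langle w',w\rangle w-w'\in V(z)\}.$$

The Gibbs risk of $W\subseteq V(z)$ is the average of $R$ over $W$.

**Theorem 1 (PAC-Bayesian bound [14]).** *With probability at least $1-\delta$, every $W\subseteq V(z)$ of positive measure has Gibbs risk at most*
$$\frac1m\Big(\ln\frac1{\mathsf P_W(W)}+2\ln m+\ln\frac1\delta+1\Big).$$

The argument of [9] bounds $R[w]$ by twice this quantity with $W=Q(w)$.

**Definition 1 (Optimal coefficients).** Fix $n\ge3$ and $\alpha,\beta>0$, and consider the following statements.

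1. Every $w\in V(z)$ with $\mathsf P_W(Q(w))\ge m^{-\alpha}$ has $R[w]\le hL/m$.
2. Every $W\subseteq V(z)$ with $\mathsf P_W(W)\ge m^{-\alpha}$ has Gibbs risk at most $hL/m$.
3. Every $w$ with $\Gamma_z(w)\ge m^{-\beta}$ has $R[w]\le hL/m$.

For each statement, take the infimum of those $h$ for which it holds with probability tending to one, uniformly over distributions. We write $\varphi_n(\alpha)$ for either of the first two infima, since all our results apply to both. We write $\psi_n(\beta)$ for the third.

Even if its $\ln m$ term is discarded, Theorem 1 gives only $\alpha$ for the Gibbs classifier and $2\alpha$ for a single classifier. The margin bounds of [9] and [10] likewise give $4n\beta$ and $n\beta$.

## 3 Geometrical Analysis

### 3.1 Symmetric regions

Let $P\subseteq[-2,2]^d$ be a polytope defined by a list $\mathcal A$ of affine constraints $a\ge0$. The list consists of the $2d$ facets of the cube and $m$ further constraints, with repetitions allowed. Each constraint is scaled so that $\max|a|=1$ on the cube. The *Macbeath region* of $w\in P$, translated to the origin, is

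$$M(w)=\{\xi: w\pm\xi\in P\}=\{\xi:\ |\langle\nabla a,\xi\rangle|\le a(w)\text{ for all }a\in\mathcal A\}.$$

Version space takes this form in $2n$ charts. Rescale a classifier so that a coordinate of largest modulus equals $\pm1$. Hold that coordinate fixed, let the others range over $[-2,2]$, and impose the constraints $\langle\cdot,u_i\rangle\ge0$.

**Lemma 1 (Change of chart).** *In the chart of $w\in V(z)$ we have $\mathsf P_W(Q(w))\asymp|M(w)|$.*

*Proof.* Take $\|w\|=1$. The set $\{\xi\in\mathbb R^n:\|\xi\|\le1,\ |\langle\xi,u_i\rangle|\le\langle w,u_i\rangle\ \forall i\}$ is convex and symmetric, and it contains $w$. Projection along $w$ therefore shows that its central section parallel to the chart and its section by $w^\perp$ have comparable volumes. The first has volume $\asymp|M(w)|$.

The second is $Q'\cap\mathbb B$, where $\mathbb B$ is the unit ball and $Q'$ is the central projection of $Q(w)$ to the tangent plane at $w$. On that plane the spherical measure has density proportional to $(1+\|\xi\|^2)^{-n/2}$. Since $|Q'\cap2^k\mathbb B|\le2^{k(n-1)}|Q'\cap\mathbb B|$, summing over dyadic shells gives $\mathsf P_W(Q(w))\asymp|Q'\cap\mathbb B|$. ∎

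Interior points $w,w'$ are *$A$-close* if $a(w)/A\le a(w')\le A\,a(w)$ for all $a\in\mathcal A$. They are *close* if this holds with $A=O(1)$. A set is *separated* if no two of its points are 2-close. In that case the sets $w+M(w)/3$ are disjoint.

**Lemma 2 (Close points).** *For constant $A$, the set $\Omega$ of points $A$-close to $c$ has volume $O(|M(c)|)$. It lies in the convex hull of $O(1)$ interior points of $P$, and it contains $O(1)$ points of any separated set.*

*Proof.* We have $\Omega\subseteq c+A\,M(c)$. By John's theorem this set is covered by $O(1)$ translates of a simplex contained in $M(c)/(4A)$. If a translate contains $y\in\Omega$, then all its points $y'$ satisfy $|a(y')-a(y)|\le a(c)/(2A)\le a(y)/2$. They are thus interior to $P$ and 2-close to $y$. ∎

For the rest of this section, $\mathcal N$ is a separated set of points with $|M(w)|\ge m^{-\alpha}$, and $w$ is uniform on $\mathcal N$. We seek a lower bound on the *deficit*

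$$\Delta=\alpha L-\ln|\mathcal N|.$$

Disjointness alone gives $\Delta\ge-O(1)$. Note also that $|M(w)|\lesssim a(w)/\|\nabla a\|$ and $1\lesssim a(w)+\|\nabla a\|$, whence

$$m^{-\alpha}\lesssim a(w)\le1\qquad(a\in\mathcal A).\tag{1}$$

### 3.2 Caps and their entropy

Fix a large constant $C$. A *gauge* is an affine function $f$, depending on $w$, with $f\ge1$ on $P$ and $f(w)\le C$. Inequalities between functions are meant pointwise on $P$. Define

$$\operatorname{cap}f=\{y\in P:f(y)\le2C\},\qquad U(f)=\mathsf E\ln\frac1{|\operatorname{cap}f|}.$$

The cap contains $w+M(w)$. If $y\in P$ and $t\ge f(y)$, then $w+(y-w)/t\in\operatorname{cap}f$. Hence, for $t\ge1$ and every affine $p\ge0$,

$$|\{y\in P:f(y)\le t\}|\le t^d|\operatorname{cap}f|,\qquad \max_P\frac pf\le\max_{\operatorname{cap}f}p.\tag{2}$$

We now group gauges in the manner of economic cap coverings [1, 7]. The *core* of $f$ is $(c+\operatorname{cap}f)/2$, where $c$ is the centroid of the cap. A nonnegative affine function on a convex body is at most $d+1$ times its value at the centroid. So if the core of $f$ meets $\operatorname{cap}f'$, then (2) gives $f'\le4C(d+1)f$.

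Only finitely many functions will occur as values of our gauges. Among them choose a maximal family with disjoint cores. The *class* $[f]$ is a member of this family whose core meets that of $f$. Thus $[f]\asymp f$, and by (2) the two caps have comparable volumes.

**Lemma 3 (Entropy of classes).** *Let $f,f'$ be gauges.*

*(i) If $f\lesssim f'$ and $\max_Pf'/f\gtrsim e^s$ for a nonrandom $s\ge0$, then $\mathsf H([f']\mid[f])\le U(f')-U(f)-s+O(1)$.*

*(ii) If $f\lesssim f'$, then $\mathsf H([f]\mid[f'])\le\Delta+O(1)$.*

*(iii) If a random variable $Z$ determines $f$ up to a bounded factor, then $\mathsf H([f]\mid Z)=O(1)$.*

*Proof.* (i) Fix $[f]$. For a large constant $C'$, the body $S=\{y\in P:[f](y)\le C'\}$ contains the caps of $[f]$ and of every possible $[f']$. By (2), $|S|\lesssim|\operatorname{cap}[f]|$ and $\max_S[f']\gtrsim e^s$. Hence $[f']\gtrsim e^s$ at the centroid of $S$.

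Once $s$ exceeds a constant, the cap of $[f']$ therefore avoids the copy of $S$ shrunk about its centroid by a suitable factor $1-O(e^{-s})$. Since cores are disjoint, for every $s\ge0$ we get
$$\sum|\operatorname{cap}[f']|\lesssim e^{-s}|\operatorname{cap}[f]|,$$
where the sum runs over the possible classes. The entropy inequality $\sum_jp_j\ln(1/p_j)\le\sum_jp_j\ln(\sum_kq_k/q_j)$, with cap volumes as the $q_j$, proves (i).

(ii) Applying (i) along the chain $1,f,f'$ with $s=0$ gives $\mathsf H([f],[f'])\le U(f')+O(1)$. Given $[f']$, the disjoint sets $w+M(w)/3$ lie in a set of volume $O(|\operatorname{cap}[f']|)$. Hence $\mathsf H(w\mid[f'])\le\alpha L-U(f')+O(1)$, that is, $\mathsf H([f'])\ge U(f')-\Delta-O(1)$. Subtracting proves (ii).

(iii) Given $Z$, the possible classes have disjoint cores of comparable volume, and by (2) these lie in a common set of comparable volume. There are thus $O(1)$ of them. ∎

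### 3.3 Revealing the constraints

Fix integers $I,T\ge1$. Order the $m$ further constraints, and for $1\le i\le I$ let $\mathcal A_i$ consist of the cube facets and the first $\lceil m^{i/I}\rceil$ of them. As in [5], the order can be chosen so that

$$\text{for }j<i,\text{ any point satisfying }\mathcal A_j\text{ violates }O(m^{(i-j)/I}L)\text{ constraints of }\mathcal A_i.\tag{3}$$

Indeed, there are $O(m^d)$ sets of violated constraints. Under a random order, $\mathcal A_j$ misses a given $k$-subset of $\mathcal A_i$ with probability at most $\exp(-k\,m^{(j-i)/I}/2)$. A union bound gives (3).

Write $\hat a=a/a(w)$. For each $w$ we build an increasing sequence of gauges, starting from $g=g_0=1$. Level $i=1,\dots,I$ has two stages.

* **Greedy stage.** For $l=1,\dots,T$, let $\rho=\max_{a\in\mathcal A_i}\max_P\hat a/g$. If $\rho>3$, add a maximising $\hat a$ to $g$ and put $s_{il}=\lceil\ln\rho\rceil$. Otherwise add nothing and put $s_{il}=0$.
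* **Completion.** Add to $g$ the $d+1$ functions $\hat a$, $a\in\mathcal A_i$, whose coefficient vectors have the largest absolute determinant. Call the result $g_i$.

By Cramer's rule, every $\hat a$ with $a\in\mathcal A_i$ is a combination of the completing functions with coefficients in $[-1,1]$. Hence $\hat a\le g_i$. Writing $g_i'$ for the gauge built at $w'$, we obtain

$$g_i\asymp g_i'\iff g_i(w')+g_i'(w)=O(1)\iff w,w'\text{ are close with respect to }\mathcal A_i.\tag{4}$$

The integers $s_{il}$ are nonincreasing in $l$, and they are $O(L)$ by (1). We pass to a subset of $\mathcal N$ on which they do not depend on $w$. This changes $\ln|\mathcal N|$ by $O(\ln L)$.

**Lemma 4 (Greedy gauges).**

*(i) $\mathsf H([g_I])=\ln|\mathcal N|-O(1)$ and $\sum_{i,l}s_{il}\le\Delta+O(1)$.*

*(ii) If $f$ is a gauge, $t\ge0$ and $g_i\lesssim e^tf$, then $\mathsf H([g_i]\mid[f])\le dt/2+O(1)$.*

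*(iii) For $0\le j<i$, given $[g_j]$, a function added greedily at level $i$ is one of $m^{(i-j)/I+o(1)}$ functions, up to a factor of two.*

*Proof.* (i) The first claim follows from (4) and Lemma 2. For the second, apply Lemma 3(i) to each addition and sum. This gives $\mathsf H([g_I])\le U(g_I)-\sum s_{il}+O(1)$, and $U(g_I)\le\alpha L$.

(ii) We use the device of Dudley [6] and Bronshtein and Ivanov [4]. Given $[f]$, the point $w$ lies in a fixed convex body $S$ on which $0\le g_i\lesssim e^t$. Choose affine coordinates with $\mathbb B\subseteq S\subseteq d\,\mathbb B$. Then $w$ and $\xi=e^{-t}\nabla g_i$ are bounded, so $w-\xi$ lies in one of $O(e^{dt/2})$ cubes of side $e^{-t/2}$. If $w$ and $w'$ yield the same cube, then
$$g_i(w')-g_i(w)+g_i'(w)-g_i'(w')=e^t\langle\xi-\xi',w'-w\rangle\le\tfrac14e^t\|(w'-\xi')-(w-\xi)\|^2=O(1).$$
Now apply (4) and Lemma 3(iii).

(iii) By (1), $a(w)$ has $O(L)$ possible dyadic sizes, so it suffices to count the constraints $a$. For $j=0$ the claim is trivial. Otherwise there is $y\in P$ with $\hat a(y)>3g_j(y)$. At the point
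$$y'=w-\frac{y-w}{2g_j(y)}$$
the constraint $a$ is negative, whereas every $a_0\in\mathcal A_j$ has $\hat a_0(y')\in[\frac12,\frac32]$. By (4), $y'$ is close with respect to $\mathcal A_j$ to a point determined by $[g_j]$. By Lemma 2, $a$ is therefore negative at one of $O(1)$ fixed points that satisfy $\mathcal A_j$. Now use (3). ∎

The next lemma supplies the sharp constant. It bounds the cost of adding a term to a gauge, averaged over all resolutions $t$.

**Lemma 5 (Averaging over resolutions).** *Let $f,g$ be gauges. Let $p\ge0$ be a random affine function with $p(w)=O(1)$ and $p\lesssim e^sg$, where $s\ge0$ is a nonrandom integer. Put $E_q(t)=\mathsf H([f+e^{-t}q]\mid[f])$. Then $E_{g+p}\le E_g+E_p+O(1)$, and for every integer $t_0\ge1$,*

$$\frac1{t_0}\sum_{t=0}^{t_0-1}\big(E_{g+p}(t)-E_g(t)\big)\le\frac s{t_0}\max_tE_p(t)+\Delta+O(1).$$

*Proof.* Put $Z_t=[f+e^{-t}g]$ and $Y_t=[f+e^{-t}p]$. Together they determine $f+e^{-t}(g+p)$ up to a bounded factor. This proves the first claim, and it also gives
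$$E_{g+p}(t)\le E_g(t)+\mathsf H(Y_{t+s}\mid Z_t)+\mathsf H(Y_t\mid Y_{t+s},[f])+O(1).$$
Since $f+e^{-t-s}p\lesssim f+e^{-t}g$, Lemma 3(ii) bounds the second term by $\Delta+O(1)$.

The pair $(Y_t,[f])$ determines $f+e^{-t-s}p\asymp f+e^{-s}(f+e^{-t}p)$ up to a bounded factor. The third term is therefore $E_p(t)-E_p(t+s)+O(1)$. These differences telescope to at most $s\max_tE_p(t)$. ∎

### 3.4 The packing bound

For $h\ge0$ define, with $J$ ranging over the integers,

$$D(h)=\max\left\{\frac{2h}{d-1},\ \ \frac{h^2}d,\ \ \sup_{J\ge3}\min\Big\{\frac h{J^7},\ 2\Big(\frac{J-2}{J+2}\Big)^2\frac{h^2}d\Big\}\right\}.\tag{5}$$

The choice $J=\lfloor(d/2h)^{1/7}\rfloor$ shows that

$$D(h)\ge(2-o(1))\,h^2/d\qquad\text{as }h/d\to0.\tag{6}$$

Let $\Phi(\alpha)$ be the largest $h\le\lfloor d/2\rfloor$ with $h+D(h)\le\alpha$. As $D$ is continuous and increasing, both $\Phi(\alpha)$ and $\alpha-\Phi(\alpha)$ are continuous and nondecreasing.

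**Theorem 2 (Packing bound).** *Fix $d\ge2$ and $\alpha>0$. In a polytope cut from $[-2,2]^d$ by $m$ constraints, a separated set of points with $|M(w)|\ge m^{-\alpha}$ has at most $m^{\Phi(\alpha)+o(1)}$ elements.*

*Proof.* Consider any sequence of instances with $\ln|\mathcal N|/L\to h>0$. Then $\Delta=(\alpha-h+o(1))L$. We show that $h\le\lfloor d/2\rfloor$ and that $\alpha-h$ is at least each term of (5).

*The ceiling.* After a small perturbation $P$ is simple. By the upper bound theorem [15] it has $O(m^{\lfloor d/2\rfloor})$ vertices, so its barycentric subdivision has $O(m^{\lfloor d/2\rfloor})$ simplices. Suppose $w$ has barycentric coordinates $b_j$ in a simplex with vertices $v_j$. By (1), $a(w)\asymp\sum_j(b_j+m^{-\alpha})a(v_j)$ for every $a$. Points of one simplex for which the numbers $b_j+m^{-\alpha}$ have the same dyadic sizes are therefore close. Lemma 2 gives $|\mathcal N|\lesssim m^{\lfloor d/2\rfloor}L^{d+1}$.

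*The first term.* This is essentially the cap covering bound of [1]. Take $I=T=1$ and $t=s_{11}$. By Lemma 4(i) and (ii), $t\to\infty$. In coordinates with $\mathbb B\subseteq P\subseteq d\,\mathbb B$ we then have $\|\nabla g_1\|\asymp e^t$.

Let $\xi=\nabla g_1/\|\nabla g_1\|$. Then $\langle\xi,y-w\rangle\ge-O(e^{-t})$ for $y\in P$, so the distance from $w-\xi$ to $P$ is $1-O(e^{-t})$. Such points occupy only $O(e^{(d-1)t/2})$ cubes of side $e^{-t/2}$. Within one cube, $\langle\xi,w'-w\rangle+\langle\xi',w-w'\rangle=O(e^{-t})$ as in Lemma 4(ii). Each summand is then $O(e^{-t})$, and (4) shows that $w,w'$ are close. Thus $\ln|\mathcal N|\le(d-1)t/2+O(1)$, while $t\le\Delta+O(1)$.

*The second term.* Take $I=1$ and $T=\lceil h\rceil$. The gauge $f$ reached after $l<T$ greedy steps satisfies $\mathsf H([f])\le(l+o(1))L$ and $g_1\lesssim e^{s_{1,l+1}}f$. Lemma 4(ii) gives $d\,s_{1,l+1}/2\ge(h-l-o(1))L$. Summing over $l$ and using Lemma 4(i),
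$$\frac d2(\alpha-h)\ge\sum_{l=0}^{T-1}(h-l)\ge\frac{h^2}2.$$

*The third term.* Fix $J\ge3$ and suppose that $\alpha-h\le h/J^7$. Take
$$I=J^2,\qquad b=\lceil h/J^2\rceil,\qquad T=J^4b,\qquad t_0=\lceil\lambda L\rceil,$$
where $\lambda>0$ is an arbitrary constant. Put $\sigma_i=\sum_ls_{il}$.

Divide the levels into at most $J+1$ windows by cutting after every level in one residue class modulo $J$. Let $\pi(i)\le J$ be the position of level $i$ in its window. Averaged over the residue class, $\pi(i)$ is at most $(J+1)/2$. We can therefore choose the class so that

$$\sum_i\pi(i)\sigma_i\le\frac{J+1}2\,\Delta+O(1).\tag{7}$$

Consider a window $(j,j']$ and use the notation of Lemma 5 with $f=g_j$. Lemma 4(ii), applied to the gauge $g_j+e^{-t}g_{j'}$, gives
$$\mathsf H([g_{j'}]\mid[g_j])\le E_{g_{j'}}(t)+dt/2+O(1).$$
We average this over $0\le t<t_0$. We have $E_{g_j}=O(1)$, and we reach $g_{j'}$ from $g_j$ by adding the terms of each level $i$ in groups. By Lemma 4(iii), a sum $p$ of $k$ greedy terms of level $i$ has $E_p\le(k\,\pi(i)/J^2+o(1))L$.

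* The first $b-1$ terms form one group. By the first claim of Lemma 5 it costs at most $(h/J^3+o(1))L$.
* For $1\le k<J^4$, the $b$ terms starting at index $kb$ form a group, and Lemma 5 applies with $s=s_{i,kb}$. Monotonicity gives $b\sum_ks_{i,kb}\le\sigma_i$. These groups cost at most $\pi(i)\sigma_iL/(J^2t_0)+(J^4-1)\Delta+o(L)$ in total.
* The last greedy term and the completion form the final group. Here $s=s_{iT}\le\sigma_i/T$ and $E_p\le\ln|\mathcal N|$. It costs at most $\sigma_iL/(J^2t_0)+\Delta+o(L)$.

Now sum over all levels and windows, use (7) and Lemma 4(i), and divide by $L$. In the limit,

$$h\le\frac{(J+1)d\lambda}4+\frac hJ+J^6(\alpha-h)+\frac{(J+3)(\alpha-h)}{2J^2\lambda}.$$

The third summand is at most $h/J$. Minimising over $\lambda$ and using $(J+1)(J+3)\le(J+2)^2$ yields $(J-2)h\le(J+2)\sqrt{d(\alpha-h)/2}$, as required. ∎

## 4 A Corrected Volume Bound

**Theorem 3 (Corrected volume and margin bounds).** *Let $n\ge3$ and $\alpha,\beta>0$. The coefficients $\varphi=\varphi_n(\alpha)$ and $\psi=\psi_n(\beta)$ are at most $\lfloor d/2\rfloor$ and satisfy*

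$$\varphi+D(\varphi)\le\alpha,\qquad 2\psi+D(\psi)\le d\beta.$$

*In particular,*

$$\varphi\le\frac{2\alpha}{1+\sqrt{1+4\alpha/d}},\qquad\psi\le d\big(\sqrt{1+\beta}-1\big).$$

*Proof.* Let $\mu$ be the law of $u_1$ and put $\bar R[w]=\mu\{u:\langle w,u\rangle\le0\}\ge R[w]$. We use the VC bound [2]: with probability tending to one as $k\to\infty$, every $w$ with $\langle w,u_i\rangle>0$ for all $i\le k$ has $\bar R[w]=O(\ln(k)/k)$.

Condition on the first $m_0=\lceil m/L\rceil$ examples, and assume that this bound holds for them. Fix one of the $2n$ charts, and let $P$ be the polytope defined by these examples alone. There remain $m'=m-m_0$ independent examples.

*A local bound.* Let $\Omega$ be the set of points 2-close to a given interior point of $P$. By Lemma 2 and the VC bound, the sets $\{u:\langle w,u\rangle\le0\}$ for $w\in\Omega$ all lie in one set $G$ with $\mu(G)=O(L^2/m)$. Put $\varepsilon=hL/m$. We claim that

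$$\mathsf P\big(\exists w\in\Omega:\ \bar R[w]\ge\varepsilon,\ \langle w,u_i\rangle>0\ \text{for all }i>m_0\big)\le m^{-h+o(1)}.\tag{8}$$

Draw $km'$ ghost examples, where $k=\lceil L\rceil$. If such a $w$ exists, then with probability at least $1/2$ it is nonpositive on at least $\lfloor km'\varepsilon\rfloor$ of them.

Let $N_G$ be the number of real and ghost examples in $G$. The classifiers in $\Omega$ cut out $O((1+N_G)^n)$ subsets of the combined sample, and this quantity has expectation $L^{O(1)}$. By exchangeability, a given subset with at least $\lfloor km'\varepsilon\rfloor$ elements consists of ghosts alone with probability at most
$$\Big(\frac k{k+1}\Big)^{\lfloor km'\varepsilon\rfloor}=m^{-h+o(1)}.$$
This proves (8).

*Single classifiers.* If $\mathsf P_W(Q(w))\ge m^{-\alpha}$, then $|M(w)|\gtrsim m^{-\alpha}$ in $P$, by Lemma 1 and because dropping constraints enlarges $M(w)$. Take a maximal separated set of such points of $P$. By Theorem 2, they are all covered by $m^{\Phi(\alpha)+o(1)}$ sets $\Omega$. A union bound in (8) gives $\varphi\le\Phi(\alpha)$.

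*Gibbs classifiers.* Let $h=\Phi(\alpha)+\eta$ with $\eta>0$. Call a consistent $w$ *bad* if $R[w]\ge hL/m$. By the previous step, with probability tending to one, almost every bad point has $|M(w)|<m^{-\alpha}$.

For $\alpha'\ge\alpha$, consider the points of $P$ with $m^{-\alpha'-\eta/4}\le|M(w)|\le m^{-\alpha'}$. By Theorem 2 and Lemma 2 they have total volume at most
$$m^{\Phi(\alpha'+\eta/4)-\alpha'+o(1)}\le m^{\Phi(\alpha)-\alpha+\eta/4+o(1)}.$$
Finitely many such ranges suffice, because points with $|M(w)|\le m^{-d\alpha}$ lie within $O(m^{-\alpha})$ of the boundary of $P$ and so fill a volume $O(m^{-\alpha})$.

A fixed point of risk at least $hL/m$ survives the remaining examples with probability at most $m^{-h+o(1)}$. By Markov's inequality, with probability tending to one the bad points have measure at most $m^{-\alpha-\eta/2}$. They thus form a vanishing fraction of any $W$ with $\mathsf P_W(W)\ge m^{-\alpha}$. Their risk is $O(L/m)$ by the VC bound, so $W$ has Gibbs risk at most $(h+o(1))L/m$.

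*Margins.* Let $\mathcal N$ be a maximal separated set among the points of $P\cap[-1,1]^d$ with normalised margin at least $m^{-\beta}$ on the first $m_0$ examples. These points have $a(w)\gtrsim m^{-\beta}$ for all $a$. We claim that

$$\sum_{w\in\mathcal N}\frac1{|M(w)|}\lesssim m^{d\beta}.\tag{9}$$

For $w\in\mathcal N$ take the completing functions $\hat a_0,\dots,\hat a_d$ of Section 3.3 for the full list. Form the box $\{\sum_lc_l\hat a_l:1\le c_l\le2\}$ in the space of affine functions. Its volume is $\delta_w=|\det(\hat a_0,\dots,\hat a_d)|$.

The set $\{(t,\xi):|t+\langle\nabla\hat a_l,\xi\rangle|\le1\ \forall l\}$ has volume $2^{d+1}/\delta_w$. On this set $|t+\langle\nabla\hat a,\xi\rangle|\le d+1$ for every $a\in\mathcal A$. Two opposite facets of the cube then give $|t|\le d+1$, and hence $\xi\in2(d+1)M(w)$. It follows that $\delta_w\gtrsim1/|M(w)|$.

Each $f$ in the box dominates every $\hat a$ and has $f(w)=O(1)$. Points whose boxes meet are therefore close, and by Lemma 2 the boxes have bounded overlap. All of them lie in the set of $f$ with $\|\nabla f\|\lesssim m^\beta$ and $0\le\min_Pf\le2(d+1)$, which has volume $O(m^{d\beta})$. This proves (9).

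Suppose that $|\mathcal N|=m^{h+o(1)}$ along a sequence. By (9), at least half of the points have $|M(w)|\ge m^{-(d\beta-h)-o(1)}$. Theorem 2 gives $h\le\lfloor d/2\rfloor$ and $h+D(h)\le d\beta-h$. A union bound in (8) transfers these inequalities to $\psi$.

The two explicit bounds follow from $D(h)\ge h^2/d$. ∎

Theorem 3 gives a single classifier the same bound as the Gibbs classifier. The factor of two in [9] therefore disappears, and the resulting coefficient lies strictly below that of Theorem 1.

## 5 Matching Examples

Our examples place spherical codes in orthogonal blocks of coordinates. Kontorovich and Larsen [11], following Zhivotovskiy and Hanneke [17], use this construction with circles for bounds without a margin. Varying the dimension of the spheres trades volume against sample size.

**Theorem 4 (Lower bound).** *Let $n\ge3$, let $1\le B\le d/2$ be an integer, and let $0<\tau\le1/(\lceil d/B\rceil-1)$. Then*

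$$\varphi_n\big((d+B)\tau\big)\ge(d-B)\tau,\qquad\psi_n(2\tau)\ge(d-B)\tau.$$

*Proof.* Choose integers $1\le r_b\le\lceil d/B\rceil-1$ with $\sum_{b=1}^B(r_b+1)=d$. Fix $0<\tau'<\tau$ and put $\theta=m^{-\tau'}$. The unit sphere of $\mathbb R^{r_b+1}$ contains $N_b=\lceil\theta^{-r_b}\rceil$ codewords at mutual distance at least $\theta$. To find them, lift a maximal $\theta$-separated subset of the unit ball of $\mathbb R^{r_b}$ to a hemisphere.

A codeword $p$ of block $b$ yields the input with first coordinate $1$, with $-2p$ in block $b$, and with zeros elsewhere. Give this input probability $q_b=(\ln N_b-\ln\ln N_b)/m$. Since $r_b\tau'<1$, these probabilities sum to $o(1)$. Put the remaining mass on $(1,0,\dots,0)$. This vector also serves as the target, so all labels are $+1$.

The expected number of codewords of block $b$ that the sample misses is $N_b(1-q_b)^m\sim\ln N_b$. The events that different codewords are missed are negatively correlated. By Chebyshev's inequality, with probability tending to one every block has a missing codeword $p_b$.

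Let $W$ consist of the classifiers $(1,\omega_1/2,\dots,\omega_B/2)$ with
$$\omega_b=(1+t_b)p_b+\zeta_b,\qquad0<t_b<\theta^2/4,\qquad\zeta_b\perp p_b,\qquad\|\zeta_b\|\le\theta/8.$$
Each of them misclassifies every $p_b$, because $1-\langle\omega_b,p_b\rangle<0$. Any other codeword $p$ of block $b$ is at a distance $\rho\ge\theta$ from $p_b$, and
$$1-\langle\omega_b,p\rangle\ge\frac{\rho^2}2-\frac{\theta^2}4-\frac{\theta\rho}8\ge\frac{\theta^2}8.$$

All members of $W$ are thus consistent, with normalised margin $\gtrsim\theta^2$. Their risk is at least
$$\sum_bq_b=\big((d-B)\tau'-o(1)\big)L/m.$$
In its chart, $W$ is convex and centrally symmetric, with volume $\asymp\prod_b\theta^{r_b+2}=\theta^{d+B}$. Hence $\mathsf P_W(W)\gtrsim\theta^{d+B}$, and by Lemma 1 the centre $w$ of $W$ has $\mathsf P_W(Q(w))\gtrsim\theta^{d+B}$. Letting $\tau'\uparrow\tau$ completes the proof. ∎

**Corollary 1 (Sharpness).** *Let $n\ge3$.*

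*(i) If $\alpha\le n/(n-2)$, then $\varphi_n(\alpha)=(1-2/n)\alpha$. For $n\in\{3,4\}$ and every $\alpha$, $\varphi_n(\alpha)=\min\{(1-2/n)\alpha,\,1\}$.*

*(ii) As $\alpha\to\infty$ and $\alpha/n\to0$,*
$$\varphi_n(\alpha)=\alpha-(2+o(1))\frac{\alpha^2}n.$$

*(iii) As $\beta\to0$ and $n\beta\to\infty$,*
$$\psi_n(\beta)=\frac{n\beta}2-(1+o(1))\frac{n\beta^2}4.$$

*Proof.* (i) Combine Theorem 4 for $B=1$ with the first term of (5) and the ceiling $\lfloor d/2\rfloor$.

(ii) Take $B=\lceil\alpha\rceil$ and $\tau=\alpha/(d+B)\le B/d$. Theorem 4 gives $\alpha-\varphi\le2\alpha\lceil\alpha\rceil/d$. In particular $\varphi\sim\alpha$. Theorem 3 and (6) then give $\alpha-\varphi\ge(2-o(1))\alpha^2/d$.

(iii) Take $B=\lceil d\beta/2\rceil$ and $\tau=\beta/2\le B/d$. Theorem 4 gives $d\beta-2\psi\le B\beta\sim d\beta^2/2$. In particular $\psi\sim d\beta/2$. Theorem 3 and (6) then give $d\beta-2\psi\ge(1-o(1))d\beta^2/2$. Replacing $d$ by $n$ changes the result by $O(\beta)=o(n\beta^2)$. ∎

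## 6 Conclusion

In fixed dimension, the logarithm of the volume ratio overstates the worst-case error of consistent linear classifiers. For polynomially small volumes and margins we have bounded the excess from below, and in the regimes of Corollary 1 we have found its leading term. In those regimes no distribution-free bound based on the same quantity can do better.

The results are asymptotic in $m$, with error terms that depend on $n$. They concern all classifiers with a given volume or margin, and a particular algorithm such as the support vector machine can do better [3]. For $n\ge5$ we have not determined $\varphi_n$ on its whole range. We conjecture that Theorem 4 is tight whenever $B$ divides $d$ and $\tau=B/(d-B)$.
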